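# Besov regularity of wavelet priors with Markov persistence across levels

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine when a sparse random wavelet series on the unit interval lies almost surely in a Besov space, if the positions of its active coefficients form a two-state Markov chain on the dyadic tree. Siblings are conditionally independent, and an active parent makes a coefficient at least as likely to be active. Subject to this, the transition probabilities and the distribution of the active coefficients may change arbitrarily with the level, and no moments are assumed. The conditions obtained are necessary and sufficient for all values of the Besov indices $p$ and $q$. If the expected numbers of active coefficients per level have summable reciprocals, only the marginal distributions matter. Otherwise a zero–one law holds and the dependence enters the criterion. For a family of priors with the same marginal distributions as the prior of Abramovich, Sapatinas and Silverman, we find the critical hyperparameter exactly and show that persistence can move it in either direction.

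*Keywords*: Bayes model; Besov spaces; Branching process; Hidden Markov tree; Sparsity; Wavelet series

## 1. Introduction

Suppose that a function $g$ is to be estimated from noisy observations

$$y_i=g(i/n)+\epsilon_i,\qquad i=1,\ldots,n. \tag{1}$$

A Bayesian wavelet method places a prior on the wavelet coefficients of $g$, usually one under which most of them vanish. To interpret such a prior we need to know how regular its realizations are.

Abramovich *et al.* (1998) answered this question for independent coefficients, each a mixture of a normal distribution and a point mass at 0. Their theorems 1 and 2 give necessary and sufficient conditions on the hyperparameters for $g$ to lie almost surely in a Besov space $B^s_{p,q}$. Bochkina (2013) allowed more general hyperparameters and non-normal distributions, under moment or tail conditions. Cioica *et al.* (2012) treated multivariate domains, and Horst *et al.* (2024) treated $\mathbb R^d$. In all this work the coefficients are independent.

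In real signals, large coefficients tend to recur at the same location over successive levels. The standard model for this is the hidden Markov tree of Crouse *et al.* (1998), to which Abramovich *et al.* (1998) pointed when they raised the question of dependence. Links between statistical image models and Besov spaces were discussed by Choi and Baraniuk (1999) and Romberg *et al.* (2001). Durand (2008) obtained the spectrum of Hölder singularities of a Markov tree series whose coefficients are deterministic given the states.

The closest result on Besov regularity that we know is theorem 5 of Kekkonen *et al.* (2023). It gives the critical smoothness in the scale $B^s_{p,p}$, in any dimension, for $p$-exponential coefficients supported on a single homogeneous Galton–Watson tree. Kekkonen and Tataris (2026) use level-dependent branching probabilities in that prior for denoising. In these two papers no coefficient can be active below an inactive one, so the sparse independent prior is not included.

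In this paper we give necessary and sufficient conditions for a class containing both the independent priors and the one-dimensional Galton–Watson priors. We consider all two-state Markov trees with conditionally independent siblings and non-negative persistence. The transition probabilities and the distributions of the active coefficients depend on the level in an arbitrary way. The main difficulty is that the number of active coefficients at a level need not be comparable with its mean. Regularity may then be decided by rare clusters that survive for many levels.

Section 2 fixes notation and Section 3 describes the prior. Section 4 states the general criterion and works it out for particular hyperparameters. Section 5 comments on the scope of the results, and Appendix A contains the proofs.

## 2. Wavelets and Besov spaces

We use an orthonormal periodic wavelet basis on $[0,1]$, generated by a mother wavelet $\psi$ of regularity $r$, and write

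$$g=u_{00}+\sum_{j\ge0}\sum_{k=0}^{2^j-1}w_{jk}\psi_{jk}.$$

The scaling coefficient $u_{00}$ is held fixed. Let $w_j$ be the vector of coefficients at level $j$. For $s\in\mathbb R$ and $0<p,q\le\infty$, put $s'=s+\frac12-1/p$ and

$$\|w\|_{b^s_{p,q}}=|u_{00}|+\big\|\big(2^{js'}\|w_j\|_p\big)_{j\ge0}\big\|_q. \tag{2}$$

When $1\le p,q\le\infty$ and $\max(0,1/p-\frac12)<s<r$, this is equivalent to the norm of $g$ in $B^s_{p,q}$ (Meyer, 1992; Abramovich *et al.*, 1998, section 2.2). Throughout, '$g\in B^s_{p,q}$' means that expression (2) is finite. Our results therefore concern the function space wherever the wavelet characterization applies, and the sequence space for all indices.

## 3. A prior with dependence across levels

### 3.1. The prior model

Regard the pairs $(j,k)$ as nodes of a binary tree, the parent of $(j,k)$ being $(j-1,\lfloor k/2\rfloor)$. Each node has a state $S_{jk}\in\{0,1\}$ and is called *active* if $S_{jk}=1$. The root is active with probability $b_0$. Given the states at coarser levels, those at level $j\ge1$ are independent, with

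$$P(S_{jk}=1\mid\text{coarser levels})=b_j+\kappa_jS_{j-1,\lfloor k/2\rfloor},\qquad b_j,\kappa_j\ge0,\quad b_j+\kappa_j\le1. \tag{3}$$

We put $\kappa_0=0$. The coefficients are

$$w_{jk}=S_{jk}\xi_{jk},\qquad \xi_{jk}\sim G_j, \tag{4}$$

where the $\xi_{jk}$ are independent of each other and of the states. The $G_j$ are arbitrary distributions on $\mathbb R$.

Taking every $\kappa_j=0$ gives independent coefficients. Taking $b_0=1$ and $b_j=0$ for $j\ge1$ gives a Galton–Watson prior. We write $N_j$ for the number of active nodes at level $j$, and put

$$\pi_j=P(S_{jk}=1),\qquad \nu_j=EN_j=2^j\pi_j,\qquad\lambda_j=2^jb_j.$$

### 3.2. Clusters of active coefficients

For $i\le j$ define

$$m_{ij}=\prod_{l=i+1}^j2\kappa_l,\qquad h_{ij}=\sum_{l=i}^jm_{lj},\qquad\sigma_{ij}=m_{ij}/h_{ij}, \tag{5}$$

with $m_{jj}=1$. In Appendix A the active nodes are divided into clusters, of which $\lambda_i$ begin at level $i$ on average. Such a cluster has on average $m_{ij}$ nodes at level $j$. Up to absolute constants, it reaches that level with probability $\sigma_{ij}$, and its mean size there is then $h_{ij}$. With the convention $1/0=\infty$,

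$$\nu_j=\sum_{i\le j}\lambda_im_{ij},\qquad \frac1{\sigma_{ij}}=\sum_{l=i}^j\frac1{m_{il}}. \tag{6}$$

Note that $\sigma_{ij}$ is non-increasing in $j$ and that $h_{ij}$ is non-increasing in $i$.

### 3.3. The contribution of a single level

For real $x\ge0$, let $Y_j(x)$ be $2^{js'}$ times the $\ell^p$-norm of a sample of size $\lceil x\rceil$ from $G_j$, with $Y_j(0)=0$. For $c>0$ put

$$\phi_j(x)=\phi_j^c(x)=\begin{cases}E\min[1,\{Y_j(x)/c\}^q],&q<\infty,\\ P\{Y_j(x)>c\},&q=\infty.\end{cases} \tag{7}$$

These functions are non-decreasing, take values in $[0,1]$ and vanish at 0. The Besov indices and the $G_j$ enter our conditions only through them.

## 4. The Besov spaces that contain the realizations

### 4.1. Quantities entering the conditions

The following quantities depend only on the parameters of the prior and on the functions $\phi_j$.

The first group separates the usual behaviour of level $j$ from the effect of rare old clusters. Let $\iota_j$ be the least $i\le j$ with $\sum_{l\le i}\lambda_l\sigma_{lj}\ge1$, and let $\iota_j=j+1$ if there is none. Put

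$$\mu_j=\sum_{l=\iota_j}^j(1+\lambda_l)m_{lj},\qquad f_{ij}=\phi_j(h_{ij})\,I(i<\iota_j), \tag{8}$$

where $I$ is the indicator function and empty sums are 0. We truncate the total effect of a cluster at 1 by setting

$$f^*_{ij}=\min\Big(1,\sum_{l=i}^jf_{il}\Big)-\min\Big(1,\sum_{l=i}^{j-1}f_{il}\Big). \tag{9}$$

The second group is needed only when $p<\infty=q$. Define

$$L_j(x)=\sum_{l\ge j:\ x\sigma_{jl}\ge1}\phi_l(xm_{jl}),\qquad x_j=\inf\{x:L_j(x)\ge1\}\in[1,\infty]. \tag{10}$$

Roughly, $x_j$ active nodes at level $j$ are enough for their descendants to make an appreciable contribution to the norm. Let $e_i$ be the least $j\ge i$ with $h_{ij}>16x_j$, or $\infty$ if there is none. Let $\tilde N_j$ be the number of active nodes at level $j$ when, in model (3), $b_i$ is replaced by 0 for every $i$ with $e_i\le j$.

Finally we thin out the levels. Let $o=o(j)$ be the last level not exceeding $j$ with $\kappa_o=0$. If $x_j<\infty$, put $a_j=\lfloor\log_2(x_j/m_{oj})\rfloor$. The levels with $x_j<\infty$ are divided into *classes* according to the value of

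$$\big(o(j),\ a_j,\ \lfloor2^{2-a_j}/\sigma_{o(j),j}\rfloor\big).$$

Let $J$ be the set of levels that are the last members of their classes.

### 4.2. The general criterion

There are two regimes, according to whether or not

$$\sum_{j\ge j_0}1/\nu_j<\infty\quad\text{for some }j_0. \tag{11}$$

**Theorem 1.** Let the coefficients of $g$ follow model (3)–(4), and let $s\in\mathbb R$ and $0<p,q\le\infty$.

(a) If condition (11) holds, then $g\in B^s_{p,q}$ almost surely if and only if, for some $c>0$,

$$\sum_j\phi_j(\nu_j)<\infty. \tag{12}$$

(b) If condition (11) fails, then $P(g\in B^s_{p,q})$ is 0 or 1. When $q<\infty$ or $p=\infty$, it is 1 if and only if, for some $c>0$,

$$\sum_j\phi_j(\mu_j)<\infty\qquad\text{and}\qquad\sum_i\lambda_i\sum_{j\ge i}\sigma_{ij}f^*_{ij}<\infty. \tag{13}$$

(c) If condition (11) fails then, for all $p$ and $q$ and in particular for $p<\infty=q$, the probability is 1 if and only if, for some $c>0$, the following three series converge:

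$$\sum_{i:\,e_i<\infty}\lambda_i\sigma_{i,e_i},\qquad\sum_{j\in J}P(\tilde N_j>4x_j),\qquad\sum_jE\,\phi_j\{\min(\tilde N_j,x_j)/4\}. \tag{14}$$

*Remark 1.* None of the conditions involves the joint distribution of different levels. The distribution of $\tilde N_j$ is given by a finite recursion. Put $\tilde b_l=b_lI(e_l>j)$, $Q_j^0=1$, $Q_j^1=z$ and

$$Q_{l-1}^t=\{Q_l^0+(\tilde b_l+t\kappa_l)(Q_l^1-Q_l^0)\}^2,\qquad t=0,1.$$

Conditioning on the states of the two children of a node shows that $Ez^{\tilde N_j}=Q_0^0+\tilde b_0(Q_0^1-Q_0^0)$.

*Remark 2.* Under condition (11), almost sure membership depends only on the marginal distributions. The condition is sharp in the following sense. Let $\pi_j>0$ be non-increasing, with $\sum1/\nu_j=\infty$ and $\sum\nu_j=\infty$, and let $G_j=N(0,2^{-2js'})$. The independent prior has infinitely many active coefficients, so $g\notin B^s_{p,q}$ almost surely. The prior with $b_0=\pi_0$, and with $b_j=0$ and $\kappa_j=\pi_j/\pi_{j-1}$ for $j\ge1$, has the same marginals. By Appendix A.3 its expansion is almost surely finite.

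*Remark 3.* In the model of Crouse *et al.* (1998) the inactive coefficients are small rather than 0. Thus $w_{jk}=\{\tau_jS_{jk}+\tau_j'(1-S_{jk})\}z_{jk}$, with $0\le\tau_j'\le\tau_j$ and standard normal $z_{jk}$. Then $|w_{jk}|=\max(\tau_j'|z_{jk}|,\tau_jS_{jk}|z_{jk}|)$, so $g\in B^s_{p,q}$ exactly when both these arrays have finite norm. If the states follow model (3), theorem 1 applies to each array, the first being the case $b_j=1$.

### 4.3. A particular family of hyperparameters

Take the marginal distributions to be those of Abramovich *et al.* (1998), appendix A:

$$G_j=N(0,\tau_j^2),\qquad\tau_j^2=C_12^{-\alpha j}j^\gamma,\qquad\pi_j=\min(1,C_22^{-\beta j}),\qquad j\ge1, \tag{15}$$

where $C_1,C_2>0$, $\alpha\ge0$, $0\le\beta\le1$ and $\gamma\in\mathbb R$. Put $\delta=s+\frac12-\beta/p-\alpha/2$.

Transition probabilities are compatible with these marginals when $\pi_j=b_j+\kappa_j\pi_{j-1}$. For $\beta=1$, one compatible choice is

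$$b_j=j^{-\eta}\pi_j,\qquad\kappa_j=\tfrac12(1-j^{-\eta})\qquad\text{for all large }j. \tag{16}$$

On average a fraction $j^{-\eta}$ of the active coefficients at level $j$ is then new, and the rest are inherited.

**Theorem 2.** Let $g$ follow model (3)–(4) with marginals (15), and let $s\in\mathbb R$ and $0<p,q\le\infty$.

(a) If $\beta<1$ then, for any compatible transition probabilities, $g\in B^s_{p,q}$ almost surely if and only if this is true under the independent prior.

(b) If $\beta=1$ and expression (16) holds with $0<\eta<1$, then $g\in B^s_{p,q}$ almost surely if either $\delta<0$, or $\delta=0$ and

$$\frac\gamma2<-\frac{1-\eta}{q}-\frac{\min(\eta,1-\eta)}{p}. \tag{17}$$

In all other cases $g\notin B^s_{p,q}$ almost surely.

Setting $\eta=0$ in inequality (17) gives $\gamma<-2/q$, the condition of Abramovich *et al.* (1998) for independent coefficients. Persistence can make this condition stronger or weaker. Take $\eta=\frac12$. For $B^s_{1,\infty}$ the requirement $\gamma<0$ becomes $\gamma<-1$, because some levels are crowded. For $B^s_{\infty,1}$ the requirement $\gamma<-2$ becomes $\gamma<-1$, because most levels are empty. When $p=q$, the threshold does not move at all for $\eta\le\frac12$.

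## 5. Concluding remarks

Almost sure Besov regularity is unaffected by Markov persistence whenever the expected number of active coefficients grows fast enough for condition (11). For sparser priors, including the case $\beta=1$ recommended by Abramovich *et al.* (1998), it also depends on the lifetimes and sizes of the clusters.

Our proofs use $\kappa_j\ge0$ and the conditional independence of siblings. They do not cover negative dependence or chains with more than two states. When condition (11) holds and condition (12) fails for every $c$, theorem 1 says only that the probability of membership is less than 1. It can be positive, since a supercritical Galton–Watson tree may die out.

## Appendix A: Theoretical details

We write $\lesssim$ for inequality up to a constant that does not depend on the levels involved. We often use the Paley–Zygmund inequality $P(X>EX/2)\ge(EX)^2/(4EX^2)$ for $X\ge0$.

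### A.1. Cluster estimates

Label the nodes independently. A node at level $j$ is a *seed* with probability $b_j$, a *link* with probability $\kappa_j$, and blank otherwise. Declare a node active if it is a seed, or if it is a link with an active parent. This produces model (3). Let $\mathcal F_j$ be generated by the labels up to level $j$.

The *cluster* of a seed consists of the seed and all nodes reached from it by descending through links. The clusters are disjoint and their union is the active set. For a node $v$ at level $|v|\le j$, let $Z_{vj}$ be the size of its cluster at level $j$, with $Z_{vj}=0$ if $v$ is not a seed. For a set $\Lambda$ of levels put $N_j^\Lambda=\sum_{|v|\in\Lambda}Z_{vj}$. We realize $\tilde N_j$ as $N_j^\Lambda$ with $\Lambda=\{i\le j:e_i>j\}$.

Given $n$ nodes at level $i$, their *descendant process* $D_j$, $j\ge i$, counts the nodes at level $j$ reached from them through links. Thus $D_i=n$, the process is independent of $\mathcal F_i$, and $D_j/m_{ij}$ is a martingale as long as $m_{ij}>0$.

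The survival bound in the next lemma is a standard one for branching in a varying environment (Agresti, 1975; Kersting, 2020). We also use the inequality conjectured by van den Berg and Kesten (1985) and proved by Reimer (2000). It states that, in a finite product probability space, the probability that $A$ and $B$ are forced by the values on two disjoint sets of co-ordinates is at most $P(A)P(B)$.

**Lemma 1.** Let $|v|=i\le j$ and let $k\ge1$ be an integer.

(a) For the descendant process of $v$, $ED_j=m_{ij}$ and $ED_j^k\le(k-1)!\,m_{ij}h_{ij}^{k-1}$. If $\Lambda\subset[i,j]$ and $M=EN_j^\Lambda=\sum_{l\in\Lambda}\lambda_lm_{lj}$, then
$$E(N_j^\Lambda)^k\le(k-1)!\,M(M+h_{ij})^{k-1}.$$

(b) We have $P(Z_{vj}>0)\le4b_i\sigma_{ij}$. The event $A_{vj}=\{Z_{vj}>h_{ij}/8\}$ has probability at least $b_i\sigma_{ij}/4$.

(c) For the descendant process of $n$ nodes at level $i$, $P(D_j>0)\le4n\sigma_{ij}$. If $n\sigma_{ij}\ge1$, then $P(D_j>nm_{ij}/2)\ge\frac18$.

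(d) For $v'\ne v$ and $x,y\ge0$, the events $\{Z_{vj}>x\}$ and $\{Z_{v'j'}>y\}$ are non-positively correlated. If $i\in\Lambda$, then
$$P(Z_{vj}>0,\ N_j^\Lambda-Z_{vj}>y)\le P(Z_{vj}>0)\,P(N_j^\Lambda>y).$$

*Proof.* (a) The variable $N_j^\Lambda$ counts the descending paths that start with a seed at a level in $\Lambda$ and continue through links to level $j$. Condition on $t$ specified paths, not necessarily distinct, being of this kind. This fixes the labels on their union and leaves the other labels independent.

The expected number of counted paths that avoid the union is at most $M$. Any other counted path is determined by its end point and has a deepest node in the union, at some level $l\in[i,j]$. There are at most $t$ such nodes at level $l$, and each accounts for at most $m_{lj}$ end points in expectation. Hence

$$E(N_j^\Lambda)^{t+1}\le(M+th_{ij})\,E(N_j^\Lambda)^t.$$

For $D_j$ all paths start at $v$, so the same argument applies without the term $M$. Induction gives both bounds.

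(b) We may assume that $m_{ij}>0$. Let $y_l$ be the probability that the descendant process of one node at level $l$ reaches level $j$. Then $y_j=1$ and $y_l=1-(1-\kappa_{l+1}y_{l+1})^2$, so

$$\frac1{y_l}\ge\frac1{2\kappa_{l+1}y_{l+1}}+\frac14.$$

Iterating and using equation (6) gives $y_i\le4\sigma_{ij}$. Therefore $E(D_j;D_j\le h_{ij}/8)\le m_{ij}/2$. By the Cauchy–Schwarz inequality and part (a),

$$P(D_j>h_{ij}/8)\ge\frac{(m_{ij}/2)^2}{m_{ij}h_{ij}}=\frac{\sigma_{ij}}4.$$

Multiplying these bounds by $b_i$ proves part (b).

(c) The first assertion follows from the bound on $y_i$. For the second, $ED_j^2\le(nm_{ij})^2+nm_{ij}h_{ij}\le2(nm_{ij})^2$, and the Paley–Zygmund inequality applies.

(d) Each event, when it occurs, is forced by the labels on the clusters concerned, down to the finest level mentioned. Distinct clusters are disjoint, so Reimer's inequality applies. ∎

By part (d), the number of events $\{Z_{v,j(v)}>x(v)\}$ that occur, among finitely many distinct $v$, has variance at most its mean. Chebyshev's inequality then gives

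$$\sum_vP\{Z_{v,j(v)}>x(v)\}=\infty\quad\Longrightarrow\quad\text{infinitely many of these events occur almost surely.} \tag{18}$$

The following is an elementary version of a lemma of Jeulin (1982).

**Lemma 2.** If $P(A_j)\ge\epsilon>0$ and $f_j\ge0$ for all $j$, then

$$P\Big\{\sum_jf_jI(A_j)\ge\frac\epsilon2\sum_jf_j\Big\}\ge\frac\epsilon2,$$

whether $\sum f_j$ is finite or infinite.

*Proof.* If $0<\sum f_j<\infty$, the ratio $\sum f_jI(A_j)/\sum f_j$ lies in $[0,1]$ and has mean at least $\epsilon$, which gives the bound. The infinite case follows by applying this to partial sums. ∎

### A.2. Reduction to the counts, and proof of theorem 1(a)

Given the states, the variables $2^{js'}\|w_j\|_p$ are independent and distributed as $Y_j(N_j)$. A series of independent non-negative variables $X_j$ converges almost surely if $\sum E\min(1,X_j)<\infty$, and diverges almost surely otherwise. Use this for $q<\infty$, and the Borel–Cantelli lemmas for $q=\infty$. Up to a null set,

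$$\{g\in B^s_{p,q}\}=\bigcup_{c>0}\Omega_c,\qquad\Omega_c=\Big\{\sum_j\phi_j^c(N_j)<\infty\Big\}, \tag{19}$$

and the events $\Omega_c$ increase with $c$.

The $\ell^p$-norm of a sample of size $2n$ is at most $2^{1/p}$ times the larger of the norms of its two halves. Since $\lceil2x\rceil\le2\lceil x\rceil$,

$$\phi_j^{2^{1/p}c}(2x)\le2\phi_j^c(x). \tag{20}$$

Suppose that condition (11) holds, and put $X_j=N_j/\nu_j-1$ for $j\ge j_0$. Given $\mathcal F_{j-1}$, the count $N_j$ is a sum of independent Bernoulli variables with total mean $\lambda_j+2\kappa_jN_{j-1}$. Hence, for $j>j_0$,

$$E(X_j\mid\mathcal F_{j-1})=(2\kappa_j\nu_{j-1}/\nu_j)X_{j-1},$$

where the factor lies in $[0,1]$. Also $\Delta_j=\operatorname{var}(X_j\mid\mathcal F_{j-1})$ has mean at most $1/\nu_j$. It follows that

$$X_j^2+E\Big(\sum_{l>j}\Delta_l\Bigm|\mathcal F_j\Big)$$

is a non-negative integrable supermartingale. So $\sup_{j\ge j_0}N_j/\nu_j<\infty$ almost surely, and $\sup_jEX_j^2<\infty$.

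The first of these facts, with expressions (19) and (20), shows that condition (12) is sufficient. The second gives $P(N_j>\nu_j/2)\ge\epsilon$ for some $\epsilon>0$ and all $j\ge j_0$. If $g\in B^s_{p,q}$ almost surely, choose $c$ with $P(\Omega_c)>1-\epsilon/2$. Lemma 2 then forces $\sum\phi_j^c(\nu_j/2)<\infty$, and inequality (20) gives condition (12). ∎

### A.3. The zero–one law

In Appendices A.3–A.5 we assume that condition (11) fails. Since $\nu_j\ge\nu_im_{ij}$, equation (6) shows that

$$\nu_i>0\quad\Longrightarrow\quad\sigma_{ij}\to0\text{ as }j\to\infty. \tag{21}$$

By lemma 1(b), every cluster is therefore almost surely finite. For each $i$ we thus have $N_j=N_j^{[i,j]}$ for all large $j$, and the right-hand side depends only on labels at levels $i$ and beyond. So $\Omega_c$ is independent of every $\mathcal F_i$ and has probability 0 or 1.

By expression (19), $P(g\in B^s_{p,q})$ is 1 if $P(\Omega_c)=1$ for some $c$, and is 0 otherwise.

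### A.4. Proof of theorem 1(b)

Fix $c$. When $q<\infty$ or $p=\infty$, inequality (20) gives $\phi_j(2x)\le2^d\phi_j(x)$ for an integer $d\ge1$ depending only on $p$ and $q$. Hence

$$\phi_j(y)\le2^d\{1+(y/x)^d\}\phi_j(x),\qquad x>0,\ y\ge0. \tag{22}$$

We show that $P(\Omega_c)=1$ if and only if condition (13) holds.

*Sufficiency.* Let $n_i$ be the first $j\ge i$ with $\sum_{l=i}^jf_{il}\ge1$, or $\infty$ if there is none. If $n_i<\infty$, then $\sum_{j\le n_i}f_{ij}^*=1$, so $\sigma_{i,n_i}\le\sum_j\sigma_{ij}f^*_{ij}$. By condition (13) and lemma 1(b), only finitely many seeds $v$ have clusters reaching level $n_{|v|}$. These clusters are finite. Almost surely, for all large $j$,

$$N_j=N_j^{[\iota_j,j]}+N_j^{\Lambda_j},\qquad\Lambda_j=\{i<\iota_j:n_i>j\}.$$

Since $\phi_j(x+y)\le2^d\{\phi_j(x)+\phi_j(y)\}$, we can treat the two terms separately.

By lemma 1(a), the $d$th moment of the first term is at most $(d-1)!\,\mu_j^d$. Inequality (22) gives $E\phi_j(N_j^{[\iota_j,j]})\lesssim\phi_j(\mu_j)$, which is summable. If $\iota_j=j+1$, both sides are 0.

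For the second term, considering a coarsest contributing seed shows that

$$\phi_j(N_j^{\Lambda_j})\le\sum_{|v|\in\Lambda_j}I(Z_{vj}>0)\,\phi_j\big(N_j^{[|v|,\iota_j)}\big).$$

Let $|v|=i\in\Lambda_j$. By the definition of $\iota_j$,

$$EN_j^{[i,\iota_j)}=\sum_{i\le l<\iota_j}\lambda_l\sigma_{lj}h_{lj}\le h_{ij},$$

so the $d$th moment of this count is $\lesssim h_{ij}^d$. Write the count as $Z_{vj}+X$. Parts (a), (b) and (d) of lemma 1 give

$$E\big[I(Z_{vj}>0)\{1+(Z_{vj}/h_{ij})^d+(X/h_{ij})^d\}\big]\lesssim b_i\sigma_{ij}.$$

Apply inequality (22) with $x=h_{ij}$, and note that $\phi_j(h_{ij})=f^*_{ij}$ for $i\in\Lambda_j$. We obtain

$$E\phi_j(N_j^{\Lambda_j})\lesssim\sum_{i\le j}\lambda_i\sigma_{ij}f^*_{ij},$$

which is also summable in $j$. Thus $P(\Omega_c)=1$.

*Necessity of the first series.* Assume that $P(\Omega_c)=1$. For $j$ with $\iota_j\le j$, write $\mu_j=h+M$, where $h=h_{\iota_j,j}$ and $M=EN_j^{[\iota_j,j]}$.

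The events $A_{vj}$ with $|v|\le\iota_j$ have probabilities summing to some $\theta\ge\frac14$. By lemma 1(d) and the Cauchy–Schwarz inequality, at least one occurs with probability at least $\theta^2/(\theta+\theta^2)\ge\frac15$. In that case $N_j>h/8$. If $M>h$, lemma 1(a) and the Paley–Zygmund inequality give $P(N_j>M/2)\ge\frac18$. Whichever of $M$ and $h$ is larger,

$$P(N_j>\mu_j/16)\ge\tfrac18.$$

Lemma 2 and inequality (22) now give $\sum\phi_j(\mu_j)<\infty$.

*Necessity of the second series.* Put $R_j=\sum_{|v|<\iota_j}I(A_{vj})$, so that $ER_j\le4$. With $0/0=0$, define

$$\Sigma_n=\sum_{i\le j\le n}\lambda_i\sigma_{ij}f^*_{ij},\qquad H_n=\sum_{j\le n}\ \sum_{|v|<\iota_j}f^*_{|v|,j}\,\frac{I(A_{vj})}{R_j}.$$

On $A_{vj}$ we have $f^*_{|v|,j}\le\phi_j(8N_j)$. Therefore $\sup_nH_n\le\sum_j\phi_j(8N_j)<\infty$ almost surely.

Lemma 1(d) gives $E(R_j\mid A_{vj})\le5$ whenever $P(A_{vj})>0$. By Jensen's inequality and lemma 1(b), $EH_n\ge\Sigma_n/20$.

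On the other hand, $H_n\le\sum_vU_v$, where $U_v=\sum_{j=|v|}^nf^*_{|v|,j}I(A_{vj})$. The $U_v$ lie in $[0,1]$, are pairwise non-positively correlated and have total mean at most $4\Sigma_n$. Hence $EH_n^2\le4\Sigma_n+16\Sigma_n^2$.

If $\Sigma_n\to\infty$, the Paley–Zygmund inequality would keep $P(H_n>\Sigma_n/40)$ bounded away from 0. This contradicts $\sup_nH_n<\infty$, so the second series converges. ∎

### A.5. Proof of theorem 1(c)

Inequality (22) is no longer available, and unusually large values of $N_j$ must be controlled. The classes play the part of the dyadic blocks in a Wiener test. Fix $c$. We begin with two deterministic facts.

First,

$$m_{jl}x_j\le x_l+h_{jl}\qquad\text{if }j\le l\text{ and }m_{jl}>0. \tag{23}$$

To see this, take $y>x_l$ and $x=(y+h_{jl})/m_{jl}$. If $u\ge l$ and $y\sigma_{lu}\ge1$, then

$$xm_{ju}=(y+h_{jl})m_{lu}\ge h_{lu}+h_{jl}m_{lu}\ge h_{ju}.$$

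Also $xm_{ju}\ge ym_{lu}$. Thus $L_j(x)\ge L_l(y)\ge1$, which proves inequality (23).

Secondly, let $j\le l$ be in the same class, and let $o=o(j)$. Then $m_{jl}>0$ and

$$x_l<2m_{jl}x_j,\qquad\frac1{\sigma_{jl}}=1+m_{oj}\Big(\frac1{\sigma_{ol}}-\frac1{\sigma_{oj}}\Big)<1+\frac{x_j}4. \tag{24}$$

If a class has more than one member, let $j$ be its first. For any later member $l$ we have $1/\sigma_{jl}\ge\frac32$, so $x_j>2$. Hence $1/\sigma_{jl}<3x_j/4$ for every member $l$, and the sum of $\phi_l(x_l/4)$ over the class is at most $L_j(3x_j/4)<1$. For a class with one member this sum is also at most 1.

Consequently the non-decreasing functions

$$\Psi_j(x)=\phi_j\{\min(x,x_j)/4\}+I(j\in J,\ x>4x_j),$$

which vanish at 0, satisfy

$$\sum_{j\in\mathcal C}\sup_x\Psi_j(x)\le2\qquad\text{for every class }\mathcal C. \tag{25}$$

**Lemma 3.** There is an absolute constant $K$ such that, for the descendant process of $n$ nodes at level $t$ and any $A\ge1$,

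$$E\sum_{j\ge t:\ h_{tj}\le16x_j}\Psi_j(AD_j)\le K(1+An/x_t).$$

*Proof.* We may take $n\ge1$ and consider only the levels in the sum with $D_j>0$. These have $m_{tj}>0$ and $o(j)=o(t)=o$. Put $z_j=x_j/m_{tj}$. On these levels $1/\sigma_{tj}\le16z_j$, and inequality (23) gives $z_j\ge x_t/17$.

Consider the levels with $z_j\in[z,2z)$ for a given $z>0$, and put $z'=z/m_{ot}$. They satisfy

$$x_j/m_{oj}\in[z',2z'),\qquad 0\le1/\sigma_{oj}-1/\sigma_{ot}<32z'.$$

So $a_j$ takes at most two values, each with $2^{a_j-2}>z'/8$, and these levels meet a bounded number of classes. By inequality (25), their total contribution is bounded by an absolute constant.

Now let

$$R=\sup\{\max(AD_j/m_{tj},\,1/\sigma_{tj}):j\ge t,\ D_j>0\}.$$

Use the maximal inequality for the martingale $D_j/m_{tj}$, and apply lemma 1(c) at the first level, if any, where $1/\sigma_{tj}>y$. This gives $P(R>y)\le5An/y$. Thus $R<\infty$ almost surely and $E\log^+(R/x_t)\le5An/x_t$. By the previous paragraph, the levels with $z_j\le R$ contribute at most a constant times $1+\log^+(R/x_t)$.

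It remains to consider the levels with $z_j>R$. Let $j$ be the first of them, and put $x=Rm_{tj}<x_j$. Each such level $l$ satisfies

$$AD_l\le xm_{jl}<x_l,\qquad x\sigma_{jl}=Rm_{tl}/h_{jl}\ge R\sigma_{tl}\ge1.$$

Their total contribution is therefore at most $L_j(x)<1$. ∎

*Sufficiency.* Suppose that the series (14) converge. By the first series and lemma 1(b), only finitely many seeds $v$ have clusters reaching level $e_{|v|}$. So $N_j=\tilde N_j$ for all large $j$, almost surely. The second series then gives $N_l\le4x_l$ for all large $l\in J$.

Suppose that $P(N_j>16x_j)>0$. By expressions (21) and (24), the class of $j$ is finite and so has a last member $l\in J$. On $\{N_j>16x_j\}$ we have $N_j\sigma_{jl}\ge1$ and $N_jm_{jl}/2>4x_l$. Lemma 1(c) gives $P(N_l>4x_l\mid\mathcal F_j)\ge\frac18$ on this event. Stopping at the first $j\ge n$ with $N_j>16x_j$, we obtain

$$P(N_j>16x_j\text{ for some }j\ge n)\le8P(N_l>4x_l\text{ for some }l\in J,\ l\ge n)\to0.$$

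Hence $\min(\tilde N_j,x_j)\ge N_j/16$ for all large $j$. The third series gives $\sum\phi_j(N_j/64)<\infty$ almost surely. Expressions (19) and (20) show that $g\in B^s_{p,q}$ almost surely.

*Necessity of the first series.* Choose $c$ with $P(\Omega_c)=1$. On $\{N_j>2x_j\}$ we have $L_j(N_j/2)\ge1$. For each level $l$ in that sum, lemma 1(c) gives $P(N_l>N_jm_{jl}/2\mid\mathcal F_j)\ge\frac18$. By lemma 2, on the same event,

$$P\Big\{\sum_{l\ge j}\phi_l(N_l)\ge\tfrac1{16}\Bigm|\mathcal F_j\Big\}\ge\tfrac1{16}.$$

Stopping as before,

$$P(N_j>2x_j\text{ for some }j\ge n)\le16P\Big\{\sum_{l\ge n}\phi_l(N_l)\ge\tfrac1{16}\Big\}\to0. \tag{26}$$

If $j=e_{|v|}<\infty$, the event $A_{vj}$ implies that $N_j>2x_j$. So only finitely many of these events occur. By lemma 1(b) and implication (18), the first series converges.

*Necessity of the other two series.* We must show that $\sum_jE\Psi_j(\tilde N_j)<\infty$. We use repeated stopping, in the spirit of Hoffmann-Jørgensen (1974). By expression (26), there is a deterministic level $T_0$ with

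$$P\Big\{N_j>2x_j\text{ for some }j>T_0,\ \text{ or }\sum_{j>T_0}\phi_j(N_j)\ge1\Big\}\le\frac14. \tag{27}$$

Put $V_{T_0}=N_{T_0}$. If $T_{k-1}<\infty$, put $V_j=N_j^{(T_{k-1},j]}$ for $T_{k-1}<j\le T_k$, where $T_k$ is the first $j>T_{k-1}$ at which

$$V_j>2x_j\qquad\text{or}\qquad\sum_{T_{k-1}<l\le j}\phi_l(V_l)\ge1.$$

If there is no such $j$, then $T_k$ and all later times are infinite. The counts $N_j^{(t,j]}$, $j>t$, are independent of $\mathcal F_t$ and are bounded by $N_j$. Thus inequality (27) gives $P(T_k<\infty)\le4^{-k}$.

We next bound $V_{T_k}$ for $k\ge1$. Let $j>T_0$ have $x_j<\infty$, and work on the event $\{T_{k-1}<j\le T_k\}\in\mathcal F_{j-1}$. Given $\mathcal F_{j-1}$, the count $V_j$ is a sum of independent Bernoulli variables. Its conditional mean has two parts.

(i) The seeds contribute $\lambda_j$. Their number has mean $\lambda_j$ and variance at most $\lambda_j$, and by inequality (27) it exceeds $2x_j$ with probability at most $\frac14$. Since $x_j\ge1$, Chebyshev's inequality forces $\lambda_j\le8x_j$.

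(ii) The links contribute 0 if $\kappa_j=0$ or $j=T_{k-1}+1$. Otherwise they contribute at most $4\kappa_jx_{j-1}\le2(x_j+3)\le8x_j$, by inequality (23).

For a sum $X$ of independent Bernoulli variables, stopping at the first partial sum above $y\ge0$ shows that $E(X;X>y)\le(y+1+EX)P(X>y)$. Take $y=2x_j$, and note that $V_j>2x_j$ implies $T_k=j$. Then

$$E\{V_jI(T_k=j)\mid\mathcal F_{j-1}\}\le21x_j\,P(T_k=j\mid\mathcal F_{j-1}).$$

Summing over $j$, with $V_j/x_j=0$ when $x_j=\infty$, gives

$$E(V_{T_k}/x_{T_k};\,T_k<\infty)\le21\cdot4^{-k},\qquad k\ge1. \tag{28}$$

For $k=0$ this expectation is at most $2^{T_0}$.

Let $D^{(k)}$ be the descendant process of the $V_{T_k}$ nodes counted at level $T_k$. Let $V_j'=0$ if $j$ is one of the $T_k$, and $V_j'=V_j$ otherwise. A cluster seeded at a level $i\le T_k\le j$ is counted in $\tilde N_j$ only if $h_{T_k,j}\le h_{ij}\le16x_j$. So, for $j>T_0$,

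$$\tilde N_j\le V_j'+\sum_{k:\,T_k\le j}D_j^{(k)}I(h_{T_k,j}\le16x_j).$$

Since $\frac12+\sum_{k\ge0}2^{-k-2}=1$ and $\Psi_j$ is non-decreasing,

$$\Psi_j(\tilde N_j)\le\Psi_j(2V_j')+\sum_{k:\,T_k\le j}\Psi_j(2^{k+2}D_j^{(k)})\,I(h_{T_k,j}\le16x_j).$$

As $V_j'\le2x_j$, we have $\Psi_j(2V_j')\le\phi_j(V_j')$. These terms sum to at most 1 over each stretch $T_k<j<T_{k+1}$. Applying lemma 3 conditionally on $\mathcal F_{T_k}$, we find that

$$\sum_{j>T_0}E\Psi_j(\tilde N_j)\le\sum_{k\ge0}E\big\{1+K(1+2^{k+2}V_{T_k}/x_{T_k});\ T_k<\infty\big\}.$$

This is finite by inequality (28) and the bound $P(T_k<\infty)\le4^{-k}$. Theorem 1 is proved. ∎

### A.6. Proof of theorem 2

If $\beta<1$, condition (11) holds, and criterion (12) depends only on $\pi_j$ and $G_j$. This proves part (a).

In part (b), $\nu_j=C_2$ for large $j$, so the zero–one law applies. We have $2^{js'}\tau_j=C_1^{1/2}2^{j\delta}j^{\gamma/2}$. Membership is preserved if the $\tau_j$ are reduced for all large $j$. It is therefore enough to take $\delta=0$, to prove membership under inequality (17), and to disprove it when equality holds there. Write $\zeta=\min(\eta,1-\eta)$.

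All clusters are finite, so we may delete the seeds at finitely many initial levels and consider only large $i$. With $u=j-i+1$, expression (16) gives $\lambda_i=C_2i^{-\eta}$ and

$$m_{ij}\le1,\qquad h_{ij}\le u,\qquad\sigma_{ij}\le\min[1/u,\ \exp\{-(j-i)j^{-\eta}\}]. \tag{29}$$

If $u\le i^\eta$, then also

$$m_{ij}\ge\tfrac14,\qquad h_{ij}\ge u/4,\qquad\sigma_{ij}\ge1/(4u). \tag{30}$$

*Case I* ($q<\infty$). By inequalities (29), $\sum_{i\le j}\lambda_i\sigma_{ij}=O(j^{-\eta}\log j)$. Thus $\mu_j=0$ and $f_{ij}=\phi_j(h_{ij})$ for large $j$. Criterion (13) reduces to $\sum_ii^{-\eta}W_i<\infty$, where $W_i=\sum_j\sigma_{ij}f^*_{ij}$. For any $n\ge i$, monotonicity of $\sigma_{ij}$ gives

$$\sigma_{in}\min\Big(1,\sum_{j=i}^nf_{ij}\Big)\le W_i\le\sigma_{in}+\sum_{j=i}^{n-1}\sigma_{ij}f_{ij}. \tag{31}$$

For fixed $c$ and $\epsilon>0$, and all $x\ge1$,

$$\min(1,j^{\gamma q/2}x^{q/p})\lesssim\phi_j(x)\lesssim j^{\gamma q/2}x^{q/p+\epsilon}.$$

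For the lower bound, with probability at least $\frac12$, at least half the absolute values in a normal sample exceed their population median. For the upper bound, the moments of the largest absolute value grow more slowly than any positive power of the sample size.

Suppose that inequality (17) holds, and take $n=i+\lceil i^{\zeta+\epsilon}\rceil$ with $0<\epsilon<\frac12$. Then $\sum_ii^{-\eta}\sigma_{in}<\infty$ by inequalities (29): use the exponential bound if $\zeta=\eta$, and the bound $1/u$ if $\zeta=1-\eta$. Also

$$\sum_{j=i}^{n-1}\sigma_{ij}f_{ij}\lesssim i^{\gamma q/2+(\zeta+\epsilon)(q/p+\epsilon)}.$$

Inequality (17) says that $-\eta+\gamma q/2+\zeta q/p<-1$. Taking $\epsilon$ small, we conclude that $\sum_ii^{-\eta}W_i<\infty$.

At equality we have $\gamma q/2+\zeta q/p=\eta-1$. Take $U=\lfloor i^\zeta\rfloor$ and $n=i+U-1$. By inequalities (30), $\sigma_{in}\gtrsim1/U$ and $\sum_{j=i}^nf_{ij}\gtrsim Ui^{\eta-1}$. Since $Ui^{\eta-1}\le1$, expression (31) gives $W_i\gtrsim i^{\eta-1}$. The series diverges for every $c$.

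*Case II* ($q=\infty$). If $\gamma/2<-\zeta/p$, then inequality (17) holds for some finite $q$, and membership follows from case I.

Let $\gamma/2=-\zeta/p$. It suffices to prove that

$$\limsup_jN_j/j^\zeta=\infty\qquad\text{almost surely}. \tag{32}$$

Indeed, along a subsequence both $N_j$ and $N_j/j^\zeta$ then tend to $\infty$. Along it $\phi_j^c(N_j)\to1$ for every $c$, whether $p$ is finite or infinite, so no $\Omega_c$ occurs.

Let $D$ be the descendant process of one node at level $i$, and write $(n)_k=n(n-1)\cdots(n-k+1)$. Counting ordered $k$-tuples of children of $n$ parents with no sibling pair, or with exactly one, gives

$$(2n)_k\ge2^k(n)_k+\binom k22^{k-1}(n)_{k-1},\qquad k\ge2.$$

Put $M_k(j)=E(D_j)_k/m_{ij}^k$. Given $D_{j-1}$, the variable $D_j$ is binomial$(2D_{j-1},\kappa_j)$. Since $m_{i,j-1}\le1$,

$$M_k(j)\ge M_k(j-1)+\tfrac14k(k-1)M_{k-1}(j-1),\qquad M_1(j)=1.$$

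By induction, $M_k(j)\ge4^{1-k}k!\,(k-1)!\binom{j-i}{k-1}$. Take $U=\lfloor i^\zeta\rfloor$ and $j=i+U-1$. Once $U\ge2k$, inequalities (30) give

$$ED_j^k\ge32^{-k}k!\,U^{k-1}.$$

Given $A\ge1$, fix $k$ with $32^{-k}k!\ge A^{k-1}+1$. Since $ED_j\le1$, we have $E(D_j^k;D_j\le AU)\le(AU)^{k-1}$, and so $E(D_j^k;D_j>AU)\ge U^{k-1}$. Lemma 1(a) gives $ED_j^{2k}\le(2k)!\,U^{2k-1}$. By the Cauchy–Schwarz inequality,

$$P(D_j>AU)\ge\frac1{(2k)!\,U}.$$

Now $\sum_i\lambda_ii^{-\zeta}=\infty$, because $\eta+\zeta\le1$. By implication (18), $N_{i+U-1}>AU$ for infinitely many $i$, almost surely. As $A$ is arbitrary, equation (32) follows. ∎

## References

Abramovich, F., Sapatinas, T. and Silverman, B. W. (1998) Wavelet thresholding via a Bayesian approach. *J. R. Statist. Soc.* B, **60**, 725–749.

Agresti, A. (1975) On the extinction times of varying and random environment branching processes. *J. Appl. Probab.*, **12**, 39–46.

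van den Berg, J. and Kesten, H. (1985) Inequalities with applications to percolation and reliability. *J. Appl. Probab.*, **22**, 556–569.

Bochkina, N. (2013) Besov regularity of functions with sparse random wavelet coefficients. *Preprint* arXiv:1310.3720.

Choi, H. and Baraniuk, R. G. (1999) Wavelet statistical models and Besov spaces. *Proc. SPIE*, **3813**.

Cioica, P. A., Dahlke, S., Döhring, N., Kinzel, S., Lindner, F., Raasch, T., Ritter, K. and Schilling, R. L. (2012) Adaptive wavelet methods for the stochastic Poisson equation. *BIT Numer. Math.*, **52**, 589–614.

Crouse, M., Nowak, R. and Baraniuk, R. (1998) Wavelet-based statistical signal processing using hidden Markov models. *IEEE Trans. Signal Process.*, **46**, 886–902.

Durand, A. (2008) Random wavelet series based on a tree-indexed Markov chain. *Communs Math. Phys.*, **283**, 451–477.

Hoffmann-Jørgensen, J. (1974) Sums of independent Banach space valued random variables. *Stud. Math.*, **52**, 159–186.

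Horst, A., Jahn, T. and Voigtlaender, F. (2024) Besov regularity of random wavelet series. *Preprint* arXiv:2411.18155.

Jeulin, T. (1982) Sur la convergence absolue de certaines intégrales. *Lect. Notes Math.*, **920**, 248–256.

Kekkonen, H., Lassas, M., Saksman, E. and Siltanen, S. (2023) Random tree Besov priors – towards fractal imaging. *Inv. Probl. Imaging*, **17**, 507–531. (Theorem numbering as in arXiv:2103.00574.)

Kekkonen, H. and Tataris, A. (2026) Random tree Besov priors: data-driven regularisation parameter selection. *Preprint* arXiv:2601.12957.

Kersting, G. (2020) A unifying approach to branching processes in a varying environment. *J. Appl. Probab.*, **57**, 196–220.

Meyer, Y. (1992) *Wavelets and Operators*. Cambridge: Cambridge University Press.

Reimer, D. (2000) Proof of the van den Berg–Kesten conjecture. *Combin. Probab. Comput.*, **9**, 27–32.

Romberg, J. K., Choi, H. and Baraniuk, R. G. (2001) Bayesian tree-structured image modeling using wavelet-domain hidden Markov models. *IEEE Trans. Image Process.*, **10**, 1056–1068.
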